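# Optimal Mean Estimation on Deterministic Finite-State Machines via Sparse Residual Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-state estimator reads independent samples one at a time and remembers only which of $S$ states it is in. For the bias of a coin, the best long-run squared error is of order $1/S$, and the classical machine attaining it is randomized. The known deterministic constructions either lose a factor $\log S$ or need $\exp(\Omega(\sqrt S))$ samples, and they apply only to coins. We show that neither loss is necessary. For arbitrary distributions on $[0,1]$, the minimax squared error of deterministic, time-invariant machines with $S$ states and $n$ samples is $\Theta(1/n+1/S)$, the same as for randomized machines. For accuracy $\varepsilon$ and confidence $1-\delta$, $\Theta(\varepsilon^{-2}\log(1/\delta))$ states are necessary and sufficient. When $\log(1/\delta)\le\varepsilon^{-1/3}$, the same machine needs only that many samples. The main tool is a random walk with coarse transition probabilities whose accumulated error is cancelled by sparse corrections, for all input distributions at once.

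## 1 Introduction

A learner that processes a long stream usually keeps a small register in place of the data. The finite-memory model of Hellman and Cover (1970) measures this register by its number of states. This paper studies mean estimation in that model. The samples $X_1,X_2,\ldots$ are drawn independently from an unknown law $P$ on $[0,1]$ with mean $\mu$. A *deterministic machine* has $S$ states, a fixed initial state $Z_0$, and fixed measurable maps $F$ and $G$ such that

$$Z_t=F(Z_{t-1},X_t),\qquad \hat\mu_t=G(Z_t).$$

The machine has no clock. A *randomized machine* may draw $Z_t$ from a fixed kernel given $(Z_{t-1},X_t)$. Following Berg et al. (2023), define

$$\mathcal R^{\rm det}(n,S)=\inf_{F,G}\ \sup_P\ \sup_{t\ge n}\ \mathbb E(\hat\mu_t-\mu)^2, \tag{1}$$

and define $\mathcal R^{\rm rand}$ in the same way.

For coins and $n=\infty$, the answer is known. A randomized counter of Samaniego (1973) has error $O(1/S)$. Leighton and Rivest (1986) proved a matching lower bound. They also derandomized the counter with error $O(\log S/S)$ and conjectured that the logarithm is necessary. Berg et al. (2021) refuted that conjecture. Their machine, however, waits for runs of order $\sqrt S$ equal symbols, so near bias $1/2$ one update takes $\exp(\Omega(\sqrt S))$ samples.

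This leaves open whether a deterministic machine with optimal memory can use polynomially many samples, let alone the optimal number. More broadly, the survey of Berg et al. (2023) reports no nontrivial problem whose sample–memory curve is completely known. We determine (1) up to absolute constants for all $n$ and $S$.

| Machine | Inputs | Deterministic | States | Samples |
|---|---|---|---|---|
| Samaniego (1973) | coins | no | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| Leighton and Rivest (1986) | coins | yes | $\varepsilon^{-2}\log(1/\varepsilon)$ | analyzed as $n\to\infty$ |
| Berg et al. (2021) | coins | yes | $\varepsilon^{-2}$ | $\exp(\Omega(1/\varepsilon))$ |
| **This paper** | all laws on $[0,1]$ | yes | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

*Table 1: Resources for squared error $\varepsilon^2$, up to constants.*

### 1.1 Main results

Our estimator compares $\mu$ with a current guess by running a random walk. There are about $1/\varepsilon$ guesses, and each walk has about $1/\varepsilon$ sites. The optimal budget therefore leaves $O(1)$ states per site.

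**Q1)** *How can $O(1)$ states per site implement a drift that must be accurate to $\log(1/\varepsilon)$ bits?*

The exit law of the walk depends only on partial sums of its log-odds. We give every site coarse odds and expand the residual as a series of correction terms. The coefficients do not depend on $P$, so each coefficient can be realized as the *density of sites* that carry its term. Expensive terms have low density, and the partial sums stay within a constant of their targets.

**Q2)** *Where does the walk get its randomness when the data contain very little?*

If random bits can be extracted only at rate $s$, the data have mean absolute deviation $O(s)$. The walk can then be shortened enough to pay for the slow extraction.

**Our contributions.**

**C1)** We construct a sign test with $m$ sites whose number of states is linear in $m$ and whose log-odds have bounded discrepancy for every $P$ (Lemma 3).

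**C2)** We prove that $\mathcal R^{\rm det}(n,S)$ and $\mathcal R^{\rm rand}(n,S)$ are both $\Theta(1/n+1/S)$ (Corollary 1). To our knowledge, the deterministic bound is new even for coins.

**C3)** We determine the optimal number of states at every confidence level. We attain it with the optimal number of samples whenever $\log(1/\delta)\le\varepsilon^{-1/3}$ (Theorems 1 and 2).

### 1.2 Related works

**Randomization in finite-memory inference.** Randomization can save an unbounded amount of memory in hypothesis testing (Hellman and Cover, 1971). For arbitrary bounded sequences, deterministic machines have squared-loss regret $\Theta(S^{-2/3})$ against the empirical mean (Dar and Feder, 2014). Wu et al. (2026) construct streaming mean estimators that use a public sample index, which (1) does not provide.

**Simulating coins.** We extract fair bits by the method of von Neumann (1951), as do Leighton and Rivest (1986). We also use the Bernoulli race of Dughmi et al. (2017). Mossel and Peres (2005) characterize the coins that a finite automaton can simulate exactly. Our walk needs accuracy only for products of the odds of many coins.

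**Multilevel approximation and search.** Evaluating finer terms of a telescoping sum less often is the principle of multilevel Monte Carlo (Giles, 2008). Representing a real coefficient by a density of unit pulses is sigma-delta modulation (Gray, 1987). Testing at successively finer accuracies is standard in noisy search (Karp and Kleinberg, 2007).

**Contribution relative to prior works.** An outer walk over guesses, driven by inner tests, is the architecture of Berg et al. (2021). Our lower bound uses the spanning-tree method of Leighton and Rivest (1986). The new parts are the distribution-independent correction of the log-odds, the matching of the randomness source to the spread of the data, and the finite-time analysis.

## 2 Limits and Primitives of Finite-State Estimation

Logarithms are natural. The constants $c,C,C_1,\ldots$ and those in $O(\cdot)$ are absolute.

**Theorem 1 (Lower bound).** *Let $0<\varepsilon\le1/6$ and $0<\delta<1/8$. Suppose a randomized $S$-state machine satisfies $\mathbb P(|\hat\mu_t-\mu|>\varepsilon)\le\delta$ for all $t\ge n$ and all Bernoulli laws. Then*

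$$\min\{n,S\}\ge\frac{\log(1/(8\delta))}{192\,\varepsilon^2}.$$

The proof is in Appendix B. To match this bound, we first allow fair coin tosses and count the states that they occupy.

**Routines.** A *routine* is a finite transition diagram with an entry state and labelled exits. A *read state* consumes one sample and moves according to a fixed function of it. A *toss state* does the same with an independent fair bit. We compose routines by identifying exits with entry states. Every call uses its own copy, so state counts add.

The *cost* of a routine under $P$ is the expected number of steps until exit, maximized over all starting states. A *$p$-coin* is a routine that exits with heads with probability $p$ and with tails otherwise.

**Removing tosses.** Fix binary expansions $x=\sum_{i\ge1}2^{-i}\mathrm{dig}_i(x)$, terminating where possible, with $1=0.111\ldots$.

**Lemma 1 (von Neumann).** *Suppose $\vartheta=\mathbb E\,\mathrm{dig}_i(X)\in(0,1)$, and put $w=1/(\vartheta(1-\vartheta))$. Each toss state can be replaced by three read states, depending only on $i$, without changing the law of the path through the original states. Each toss then takes $w$ samples in conditional expectation. A routine of cost $T$ becomes one of cost at most $3wT$.*

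## 3 Estimation with Sparse Residual Corrections

### 3.1 Residual expansion of the log-odds

Fix a scale $s=2^{-r}$ with integer $r\ge1$ and a threshold $q\in[0,1]$. Put

$$Y^\pm=\max\{\pm(X-q),0\},\qquad A^\pm=\mathbb EY^\pm,\qquad \Lambda=\log\frac{s+A^+}{s+A^-}.$$

Since $A^+-A^-=\mu-q$, the sign of $\Lambda$ is that of $\mu-q$. Define

$$\theta_i^\pm=\mathbb E\,\mathrm{dig}_i(Y^\pm),\qquad A_j^\pm=\sum_{i\le r+2+j}2^{-i}\theta_i^\pm,\qquad y_j^\pm=\frac{s\,\theta^\pm_{r+2+j}}{2(s+A_j^\pm)}\le\frac12 .$$

Let $L(z)=-\log(1-z)$ and $\beta_j=2^{-j-1}$. For $j\ge1$ we have $(s+A^\pm_{j-1})/(s+A^\pm_j)=1-\beta_jy_j^\pm$. Therefore

$$\log(s+A^\pm)=\log(s+A_0^\pm)+\sum_{j\ge1}L(\beta_jy_j^\pm). \tag{2}$$

Implementing (2) directly would put every term at every site. The next lemma replaces a weak term used everywhere by stronger terms used rarely.

**Lemma 2 (Sparse expansion).** *For $0<\beta,\gamma\le1/4$ there are real numbers $\rho_1,\rho_2,\ldots$ with $\sum_i i|\rho_i|\le2\beta/\gamma$ such that*

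$$L(\beta y)=\sum_{i\ge1}\rho_i\,L(\gamma y^i)\qquad\text{for all }y\in[0,1].$$

Apply the lemma with $\beta_j$ and $\gamma_j=2^{-\lceil j/2\rceil-1}$ to obtain coefficients $\rho_{j,i}$. A *gate* is a triple $g=(\pm,j,i)$ with $j,i\ge1$. It has weight $\rho_g=\pm\rho_{j,i}$ and probability $z_g=\gamma_j(y_j^\pm)^i$. By (2),

$$\Lambda=\Lambda^\circ+\sum_g\rho_gL(z_g),\qquad \Lambda^\circ=\log\frac{s+A_0^+}{s+A_0^-}. \tag{3}$$

The probabilities $z_g$ depend on $P$, but the weights $\rho_g$ do not.

### 3.2 The sign test

The routine $\mathrm{Test}(q,m)$ walks on $\{0,\ldots,2m\}$, starting at $m$. It returns $+$ at $2m$ and $-$ at $0$. An interior site $v$ carries

$$\nu_g(v)=\lfloor v|\rho_g|\rfloor-\lfloor(v-1)|\rho_g|\rfloor$$

copies of gate $g$. Only the finitely many gates with $2m|\rho_g|\ge1$ occur. At site $v$, the routine repeats the following attempt until one succeeds.

1. Toss a fair bit to choose a direction $\sigma\in\{+,-\}$.
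2. Flip an $(s+A_0^\sigma)/2$-coin. The attempt fails on tails.
3. For each gate copy at $v$ whose weight has sign opposite to $\sigma$, flip a $z_g$-coin. The attempt fails on any heads.
4. Move one site in direction $\sigma$.

Appendix C.2 builds these coins from samples and fair bits, without knowledge of $P$.

### 3.3 The complete machine

Fix an integer $k\ge1$ and $\varepsilon=2^{-N}$ with integer $N\ge3$. Put $K=k+4N$. A *vote* on a repeatable trial keeps a counter that starts at $0$, rises on success and falls on failure. It accepts at $K$ and rejects at $-K$.

**Stage 1: finding a source of randomness.** The output during this stage is $1/2$.

1. For $r=1,\ldots,N-1$, and within each $r$ for $i=1,\ldots,r$, vote on the trial "digit $i$ takes both values in $2^r$ fresh samples". Stop at the first accepted pair $(r,i)$. If there is none, set $r=N$.
2. For each $j<r$, vote on the trial "digit $j$ of a fresh sample is $1$". Let $b_j\in\{0,1\}$ indicate acceptance. Set $q_0=\sum_{j<r}b_j2^{-j}$ and $s=2^{-r}$.

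If $r=N$, the machine outputs $q_0$ forever. Otherwise it enters a copy of Stage 2 with scale $s$, whose tosses are extracted from digit $i$ by Lemma 1.

**Stage 2: walking toward the mean.** The machine holds and outputs a guess $q\in\{0,\varepsilon/k,2\varepsilon/k,\ldots,1\}$, initially $q_0$. Put $J=N-r\ge1$ and

$$h_l=2^l\varepsilon,\qquad m_l=28(l+9)\,s/h_l\qquad(0\le l\le J).$$

A *round* does the following for $l=J,J-1,\ldots,0$.

1. Run $\mathrm{Test}(q+2h_l,m_l)$. On $+$, increase $q$ by $\varepsilon/k$ and end the round.
2. Run $\mathrm{Test}(q-2h_l,m_l)$. On $-$, decrease $q$ by $\varepsilon/k$ and end the round.

Tests with thresholds outside $[0,1]$ are omitted. If no test causes a move, the round ends with $q$ unchanged. Rounds repeat forever.

## 4 Convergence Theory for the Deterministic Machine

We first state the guarantees for the three components. All proofs for this section are in Appendix C.

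**Lemma 3 (Sign test).** *The routine $\mathrm{Test}(q,m)$ has $O(mr)$ states. For every $P$:*

- *(a) it returns the sign opposite to that of $\mu-q$ with probability at most $e^{4-m|\Lambda|}$;*
- *(b) its cost is $O\big(\frac ms\min\{m,\,1+1/|\Lambda|\}\big)$;*
- *(c) from its entry, it makes at least $m^2e^{-8-4m|\Lambda|}/(s+A^++A^-)$ tosses in expectation.*

**Lemma 4 (Source selection).** *Stage 1 has $O(k/\varepsilon^2)$ states. With probability at least $1-\varepsilon^2e^{-k}$, it ends within $t_1=O(\varepsilon^{-2}+k^3N/\varepsilon)$ samples and its result satisfies*

$$\mathbb E_{X\sim P}|X-q_0|\le26s,\qquad\text{and}\qquad w\le 8/s\ \text{ if } r<N. \tag{4}$$

For Stage 2, define the time unit $W=ws/\varepsilon^2$. Under (4), $1\le W\le8/\varepsilon^2$. The *distance* of a round is $d=|q-\mu|/\varepsilon$, and we write $\bar d=\min\{\max\{d,1\},2^J\}$.

**Lemma 5 (One round).** *Assume (4) and $r<N$, and measure time in samples.*

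- *(a) If $d\ge3$, the round moves $q$ toward $\mu$ with probability at least $0.9$.*
- *(b) The round has cost at most $C_1W/\bar d$. From its entry, its expected duration is at most $C_1W\bar d^{-3/2}$.*
- *(c) If $d\le4$, its expected duration from its entry is at least $c_1W$.*

The function $d^{-3/2}$ in (b) is integrable at infinity, so the approach to $\mu$ costs no logarithmic factor. Part (c) limits how often the guess can attempt to leave the neighborhood of $\mu$.

**Theorem 2 (Convergence of the deterministic machine).** *For every $\varepsilon\in(0,1/2]$ and integer $k\ge1$, there is a deterministic machine with at most $Ck/\varepsilon^2$ states such that*

$$\mathbb P\big(|\hat\mu_t-\mu|>u\varepsilon\big)\le e^{-ku}+\varepsilon^2e^{-k}$$

*for every law $P$ on $[0,1]$, every $u\ge1$, and every $t\ge C\big(k\varepsilon^{-2}+k^3\varepsilon^{-1}\log(1/\varepsilon)\big)$.*

**Corollary 1 (Sample–memory curve).** *For all $n,S\ge1$,*

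$$c\Big(\frac1n+\frac1S\Big)\le\mathcal R^{\rm rand}(n,S)\le\mathcal R^{\rm det}(n,S)\le C\Big(\frac1n+\frac1S\Big).$$

*For $\varepsilon\le1/6$ and $\delta\le1/16$, the least number of states that gives accuracy $\varepsilon$ with confidence $1-\delta$ is $\Theta(\varepsilon^{-2}\log(1/\delta))$, with or without randomization. If $\log(1/\delta)\le\varepsilon^{-1/3}$, a deterministic machine attains this with the optimal $\Theta(\varepsilon^{-2}\log(1/\delta))$ samples.*

## 5 Conclusions and Limitations

For bounded mean estimation, a deterministic machine attains the optimal orders of memory and samples together. The result for squared error covers all $n$ and $S$. When $\log(1/\delta)>\varepsilon^{-1/3}$, our state count remains optimal, but we do not claim that our sample count is. The extra term comes only from Stage 1. The constants are large and have not been optimized. We do not treat unbounded data or distributions that change over time.

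# Supplementary Materials

## A Useful Lemmas

**Lemma 6 (Walks with bounded discrepancy).** *Consider a nearest-neighbor walk on $\{0,\ldots,2m\}$, absorbed at both ends. At site $v$, let its log-odds of moving up be $\Lambda_v$. Suppose that for every interval $I$ of interior sites,*

$$\Big|\sum_{v\in I}\Lambda_v-|I|\Lambda\Big|\le4. \tag{5}$$

- *(a) From $m$, it exits against the sign of $\Lambda$ with probability at most $e^{4-m|\Lambda|}$.*
- *(b) From any start, it visits each interior site $O(\min\{m,1+1/|\Lambda|\})$ times in expectation.*
- *(c) From $m$, it makes at least $m^2e^{-8-4m|\Lambda|}$ moves in expectation.*

*Proof.* By symmetry, assume $\Lambda\ge0$. Put $R_v=\exp(-\sum_{1\le a\le v}\Lambda_a)$ and $H(v)=\sum_{0\le a<v}R_a$. Then $H$, evaluated along the walk, is a martingale. By (5), $R_{v+a}\le e^{4-a\Lambda}R_v$.

(a) The probability of exiting at $0$ is $\sum_{v=m}^{2m-1}R_v\big/\sum_{v=0}^{2m-1}R_v\le e^{4-m\Lambda}$.

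(b) Since $\Lambda_v\ge-4$, the walk moves up from $v$ with probability at least $e^{-4}/2$. It then reaches $2m$ before returning to $v$ with probability

$$\frac{R_v}{\sum_{a=v}^{2m-1}R_a}\ge\frac{e^{-4}}{\min\{2m,1+1/\Lambda\}}.$$

The expected number of visits is at most the reciprocal of the product of these two bounds.

(c) The martingale has increments of size at most $\max_vR_v$, and its final displacement has size at least $m\min_vR_v$. By orthogonality of the increments, the expected number of moves is at least $m^2(\min R_v/\max R_v)^2$. The ratio is at least $e^{-4-2m\Lambda}$ by (5). ∎

The next statement is a form of Khasminskii's lemma.

**Lemma 7 (Exponential moments).** *If a routine has cost $T$ and $0\le\lambda T\le1/2$, then from any state its exit time $\tau$ satisfies $\mathbb Ee^{\lambda\tau}\le1+2\lambda\mathbb E\tau\le2$.*

*Proof.* Let $\tau_b=\min\{\tau,b\}$, and let $M$ be the maximum of $\mathbb Ee^{\lambda\tau_b}$ over starting states. We have

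$$e^{\lambda\tau_b}-1\le\lambda\sum_{0\le i<\tau_b}e^{\lambda(\tau_b-i)}.$$

The Markov property gives $\mathbb Ee^{\lambda\tau_b}\le1+\lambda M\,\mathbb E\tau$. Hence $M\le1+M/2$, so $M\le2$. Let $b\to\infty$. ∎

## B Proofs of Theorem 1, Lemma 1 and Lemma 2

*Proof of Theorem 1.* Modify the machine so that each step resets it to $Z_0$ with probability $\eta=\delta/n$. For Bernoulli parameters $\theta\in(0,1)$, the set of reachable states does not depend on $\theta$, and the modified chain is irreducible on it. Let $S'\le S$ be its size. The stationary law is

$$\pi_\theta=\sum_{t\ge0}\eta(1-\eta)^t\,\mathrm{Law}(Z_t).$$

Under $\pi_\theta$, the error exceeds $\varepsilon$ with probability at most $\delta+n\eta=2\delta$.

The Markov chain tree theorem (Leighton and Rivest, 1986) states that $\pi_\theta(z)$ is proportional to the sum, over spanning trees directed toward $z$, of the product of the transition probabilities on the tree. Each transition probability has the form $a\theta+b(1-\theta)$ with $a,b\ge0$. Thus $\pi_\theta$ is the $z$-marginal of an exponential family

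$$Q_\xi(z,i)=c_{z,i}\,e^{\xi i-\psi(\xi)},\qquad 0\le i<S',\quad c_{z,i}\ge0,\quad \xi=\log\frac\theta{1-\theta}.$$

The mean $\psi'$ of the index $i$ is nondecreasing and lies in $[0,S]$.

Take a grid of spacing $3\varepsilon$ in $[1/4,3/4]$ with $\lfloor1/(6\varepsilon)\rfloor\ge1/(12\varepsilon)$ gaps. Across each gap, $\xi$ increases by at most $16\varepsilon$. Across some gap $(\theta,\theta')$, $\psi'$ increases by at most $12S\varepsilon$. Data processing and the formula for the symmetrized divergence give

$$\mathrm{KL}(\pi_\theta\|\pi_{\theta'})\le(\xi'-\xi)\big(\psi'(\xi')-\psi'(\xi)\big)\le192S\varepsilon^2.$$

The Bretagnolle–Huber inequality states that $Q(E)+Q'(E^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ for every event $E$. Take $E=\{|G(z)-\theta|>\varepsilon\}$. The left side is at most $4\delta$, so $192S\varepsilon^2\ge\log(1/(8\delta))$.

For the same pair, the divergence between the laws of $n$ samples is at most $n\cdot16\varepsilon\cdot3\varepsilon$. The same argument applied to $Z_n$ gives the bound on $n$. ∎

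*Proof of Lemma 1.* Read digit $i$ of pairs of samples until the two digits differ, and return the first digit of that pair. One state waits for a new pair, and two states store its first digit. The returned bit is fair and independent of the past, and later samples are fresh.

A pair succeeds with probability $2/w$, so a toss takes $w$ samples in expectation. From an intermediate state it takes at most $w+1$. The new cost is thus at most $w+1+wT\le3wT$. ∎

*Proof of Lemma 2.* Consider the Banach space of power series $f=\sum_{i\ge1}f_iy^i$ with norm $\|f\|=\sum_i i|f_i|$. Define a linear map by $Uy^i=L(\gamma y^i)/\gamma$. Then

$$\|(U-I)y^i\|=\sum_{a\ge2}ia\cdot\frac{\gamma^{a-1}}a=\frac{i\gamma}{1-\gamma}\le\frac13\|y^i\|.$$

So $\|U-I\|\le1/3$, and $U$ is invertible with $\|U^{-1}\|\le3/2$. Also $\|L(\beta y)\|=\beta/(1-\beta)\le4\beta/3$. Take $\sum_i\rho_iy^i=\gamma^{-1}U^{-1}L(\beta y)$. The identity holds pointwise because evaluation at $y\in[0,1]$ is continuous in this norm. ∎

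## C Proof of Theorem 2 and Corollary 1

### C.1 Main proof

We first take $\varepsilon=2^{-N}$ as in Section 3.3 and prove that, for $u\ge26$ and $t\ge t_1+Ck/\varepsilon^2$,

$$\mathbb P(|\hat\mu_t-\mu|>u\varepsilon)\le C_2e^{-ku/4}+\varepsilon^2e^{-k}. \tag{6}$$

**Counting states.** By Lemmas 1 and 3, a round has $O(r\sum_lm_l)=O(r2^{N-r})$ states. There are $k/\varepsilon+1$ guesses, and there are $r$ choices of $i$ for each $r$. All copies of Stage 2 therefore have

$$O\Big(\frac k\varepsilon\sum_{r\ge1}r^22^{N-r}\Big)=O(k/\varepsilon^2)$$

states in total. Stage 1 and the $O(1/\varepsilon)$ absorbing states fit in the same bound.

Now condition on the history of Stage 1, on the event of Lemma 4. If $r=N$, the error is at most $26\varepsilon$. Otherwise, measure time from the start of Stage 2. By (4), the initial distance is at most $26\cdot2^J$.

Call a round *central* if $d\le4$. Every round changes $d$ by at most $1/k$. A noncentral round changes it by $-1/k$, $0$ or $1/k$, and by Lemma 5(a) the first has probability at least $0.9$.

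**Bounding outward motion.** Since $0.9e^{-1}+0.1e<1$, the value $e^{kd}$ is a supermartingale until the next central round. Starting from a distance $d>4$, therefore,

$$\mathbb P(\text{the distance exceeds }u\text{ before a central round})\le e^{-k(u-d)}. \tag{7}$$

**Bounding passage times.** Let $4\le D<d\le26\cdot2^J$, and start a round at distance $d$. Let $T_D$ be the time until a round starts at distance at most $D$. For $x>D$, put

$$\lambda=\frac D{208\,C_1W},\qquad a(x)=\frac D{52}\,\bar x^{-3/2},\qquad \Phi(x)=\sum_{i\ge0:\ x-i/k>D}a(x-i/k),$$

and put $\Phi(x)=0$ for $x\le D$. The function $a$ is nonincreasing. For $x>D$ we have $\bar x\ge\max\{1,D/26\}$. Hence $a(x)\le1/2$ and $2\lambda C_1W/\bar x\le1/4$.

By Lemmas 5(b) and 7, the duration $\tau$ of a round at distance $x$ satisfies

$$\mathbb Ee^{2\lambda\tau}\le1+4\lambda C_1W\bar x^{-3/2}\le e^{a(x)}.$$

A move toward $\mu$ lowers $\Phi$ by $a(x)$, and any other outcome raises it by at most $a(x)$. By the Cauchy–Schwarz inequality, the change $\Delta\Phi$ satisfies

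$$\big(\mathbb Ee^{\lambda\tau+\Delta\Phi}\big)^2\le0.9e^{-a(x)}+0.1e^{3a(x)}\le1 .$$

The last inequality holds at $a=0$ and at $a=1/2$, and hence between them by convexity. Thus $\exp(\lambda\cdot\text{time}+\Phi)$, observed at round starts and stopped at $T_D$, is a supermartingale. It follows that

$$\mathbb Ee^{\lambda T_D}\le e^{\Phi(d)}. \tag{8}$$

For $x\le d$ we have $\bar x\ge x/26$. Therefore

$$\Phi(d)\le CD\Big(D^{-3/2}+k\int_D^\infty x^{-3/2}\,dx\Big)=O(k\sqrt D).$$

Markov's inequality now gives

$$\mathbb P(T_D>t)\le e^{-kD}\qquad\text{for }t\ge C_3kW. \tag{9}$$

**Bounding excursions.** An *excursion* runs from the start of one central round to the start of the next. After its first round, the distance is at most $4+1/k\le5$. By (7), the excursion exceeds distance $u$ with probability at most $e^{-k(u-5)}\le e^{-ku/2}$.

Let $\lambda_0=1/(52C_1W)$. Lemma 7 gives $\mathbb Ee^{\lambda_0\tau}\le2$ for the first round. If the excursion continues, (8) applies with $D=4$ and $\Phi(d)=a(d)\le1/2$. So its length exceeds $b$ with probability at most $4e^{-\lambda_0b}$. Taking the geometric mean of the two bounds gives, conditionally on the past,

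$$\mathbb P(\text{the excursion exceeds distance }u\text{ and length }b)\le2e^{-ku/4}e^{-\lambda_0b/2}. \tag{10}$$

Next, consider a window of $\lceil W\rceil$ consecutive times. The rounds that start in it have expected total duration at most $\lceil W\rceil+C_1W$, by Lemma 5(b). Each central round has conditional expected duration at least $c_1W$, by Lemma 5(c). Hence the expected number of excursions that start in the window is at most $(2+C_1)/c_1$.

**Establishing the bound at a fixed time.** Let $t\ge C_3kW$, and suppose the round in progress at time $t$ has distance greater than $u$.

If no central round has started by time $t$, there are two possibilities. Either no round at distance at most $u/2$ has started, or after the first such round the distance has exceeded $u$ before any central round. By (9) and (7), each has probability at most $e^{-ku/2}$.

Otherwise, an excursion started at some time $t'\le t$, lasted more than $t-t'$, and exceeded distance $u$. Sum (10) over $t'$, grouping the times into windows backward from $t$. This case has probability at most

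$$\frac{2(2+C_1)}{c_1}\,e^{-ku/4}\sum_{i\ge0}e^{-\lambda_0iW/2}=O(e^{-ku/4}).$$

Since $W\le8/\varepsilon^2$, adding the duration and failure probability of Stage 1 proves (6).

For general $\varepsilon$, apply (6) with the largest power of two not exceeding $\varepsilon/C_4$, where $C_4=\max\{26,\,4+4\log C_2\}$. This proves Theorem 2. ∎

*Proof of Corollary 1.* Take $k=1$. For $t\ge C\varepsilon^{-2}$, Theorem 2 gives

$$\mathbb E(\hat\mu_t-\mu)^2\le\varepsilon^2+\int_\varepsilon^12x\,(e^{-x/\varepsilon}+\varepsilon^2)\,dx\le4\varepsilon^2 .$$

Choose $\varepsilon^2=C/\min\{n,S\}$. If this makes $\varepsilon>1/2$, use the constant estimate $1/2$.

Conversely, a machine with risk at most $\rho$ has accuracy $4\sqrt\rho$ with confidence $15/16$, by Chebyshev's inequality. Either $4\sqrt\rho>1/6$, or Theorem 1 applies. In both cases $\rho\ge c/\min\{n,S\}$.

The remaining claims follow from Theorem 1 and from Theorem 2 with $u=1$ and $k=\lceil\log(2/\delta)\rceil$. ∎

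### C.2 Proof of Lemma 3: the sign test

**Building the coins.** We omit the superscript $\pm$.

- A $2^{-a}$-coin requires $a$ consecutive heads and stops at the first tails. It has $a$ states and cost at most $2$.
- An $A_j$-coin tosses until the first heads. If that is toss number $i\le r+2+j$, it reads a sample and returns $\mathrm{dig}_i(Y)$. After $r+2+j$ tails it returns tails. It has $O(r+j)$ states and cost at most $3$.
- An $(s+A_0)/2$-coin chooses fairly between the $s$-coin and the $A_0$-coin. It has $O(r)$ states and cost $O(1)$.
- For a $y_j$-coin, repeatedly choose fairly between the $s$-coin and the $A_j$-coin until the chosen coin shows heads. The $s$-coin wins this race with probability $s/(s+A_j)$. Return heads if it wins, a fair toss shows heads, and $\mathrm{dig}_{r+2+j}(Y)=1$ for a fresh sample. This has $O(r+j)$ states and cost $O(1/s)$.
- A $z_g$-coin requires heads from a $\gamma_j$-coin and from $i$ copies of the $y_j$-coin, and stops at the first tails. It has $O(i(r+j))$ states. Its cost is $O(1/s)$ because $y_j\le1/2$.

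**Counting states.** Lemma 2 gives $\sum_ii|\rho_{j,i}|\le2\cdot2^{-\lfloor j/2\rfloor}$. Gate $g$ has at most $2m|\rho_g|$ copies, so the number of states is

$$O\Big(mr+m\sum_{j\ge1}(r+j)2^{-\lfloor j/2\rfloor}\Big)=O(mr).$$

In the same way, the numbers $\nu(v)=\sum_g\nu_g(v)$ satisfy $\sum_v\nu(v)=O(m)$.

**Bounding the discrepancy.** We have $z_g\le\gamma_j2^{-i}\le1/8$ and $\sum_j\gamma_j=1$. Summing over both signs gives

$$\sum_gL(z_g)\le2\sum_gz_g\le4. \tag{11}$$

The ratio of the probabilities that an attempt moves up and down shows that the log-odds at site $v$ are

$$\Lambda_v=\Lambda^\circ+\sum_g\mathrm{sign}(\rho_g)\,\nu_g(v)\,L(z_g).$$

Over an interval $I$, the sum of $\nu_g(v)$ telescopes, and it differs from $|I||\rho_g|$ by less than $1$. So (3) and (11) imply (5) for every $P$. Part (a) now follows from Lemma 6(a).

**Bounding the time.** Steps 1 and 2 of an attempt have cost $O(1)$ and are passed with probability at least $s/2$. Step 3 has cost $O(\nu(v)/s)$. Since $|\rho_g|\le2$, we have $\nu_g(v)\le2$, so by (11) step 3 is passed with probability at least $e^{-8}$.

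From any state at site $v$, the expected time to leave the site is therefore $O((1+\nu(v))/s)$. Multiplying by the visit bound of Lemma 6(b) and summing over $v$ proves (b).

Each attempt contains a toss and succeeds with probability at most $s+A^++A^-$. Together with Lemma 6(c), this proves (c). ∎

### C.3 Proof of Lemma 4: source selection

**States and time.** A trial in step 1 needs $O(2^r)$ states. In step 2, the machine stores $(r,i)$, a prefix of fewer than $r$ bits, and the vote counter. Summing over $(r,i)$ gives $O(KN2^N)=O(k/\varepsilon^2)$ states.

From any state, a vote uses $O(K^2)$ trials in expectation. This follows from Lemma 6(b), and it is immediate when the success probability is $0$ or $1$. Stage 1 therefore has cost $T=O(K^2N2^N)$. By Markov's inequality and the Markov property, it lasts longer than $t_1=K\lceil eT\rceil$ with probability at most $e^{-K}$. Since $N^4=O(2^N)$, this $t_1$ has the stated order.

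**Errors of the votes.** Say that a vote *errs* if it accepts when the success probability is at most $1/4$, or rejects when it is at least $3/4$. By the gambler's ruin formula, this has probability at most $3^{-K}$. At most $N^2$ votes are held. The total failure probability is thus at most $(N^2+1)e^{-K}\le\varepsilon^2e^{-k}$.

**Quality of the source.** Suppose no vote errs. Let $p_j\le1/2$ be the probability of the rarer value of digit $j$. The trial for $(r,i)$ succeeds with probability between $1-2(1-p_i)^{2^r}$ and $2^rp_i$. Acceptance therefore implies $p_i>2^{-r}/4$, and rejection implies $p_i<4\cdot2^{-r}$. For the accepted pair, $w\le2/p_i\le8/s$.

All pairs $(r-1,j)$ with $j<r$ were rejected, so $p_j<8s$ for $j<r$. If $p_j\le1/4$, then $b_j$ is the more likely value of digit $j$. Otherwise $1-p_j\le3p_j$. In both cases $\mathbb P(\mathrm{dig}_j(X)\ne b_j)\le3p_j\le24s$. Hence

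$$\mathbb E|X-q_0|\le\sum_{j<r}2^{-j}\cdot24s+2^{-(r-1)}\le26s.\qquad∎$$

### C.4 Proof of Lemma 5: one round

For any threshold $q'$, one of $Y^+$ and $Y^-$ is pointwise at most $|X-q_0|$. So (4) gives $\min\{A^+,A^-\}\le26s$. Since

$$|\Lambda|=\log\Big(1+\frac{|\mu-q'|}{s+\min\{A^+,A^-\}}\Big),$$

we obtain

$$\frac{\min\{|\mu-q'|,s\}}{28s}\le|\Lambda|\le\frac{|\mu-q'|}{s}. \tag{12}$$

Call a level-$l$ test *wrong* if its threshold is at least $h_l$ from $\mu$ and it returns the incorrect sign. We have $h_l\le s$. By (12) and Lemma 3(a), the test is wrong with probability at most $e^{-l-5}$. A round therefore contains a wrong test with probability at most $2\sum_le^{-l-5}<0.1$.

**(a)** By symmetry, let $\mu\ge q+3\varepsilon$. If no test is wrong, no test causes a downward move, and the upward test at level $0$ causes a move if it is reached. The round then moves up.

**(b)** By Lemmas 1 and 3(b), a level-$l$ test has cost

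$$O(wm_l^2/s)=O\big(W(l+9)^24^{-l}\big). \tag{13}$$

Summing over $l$ proves the claim when $d<3$.

Let $d\ge3$, and let $l^*$ be the largest $l\le J$ with $3\cdot2^l\le d$. Then $2^{l^*}\ge\bar d/6$. By (13), the levels $l\ge l^*$ have total cost $O(W\bar d^{-3/2})$.

For $l<l^*$, both thresholds are at least $d\varepsilon/3$ from $\mu$. Hence (12) gives $1+1/|\Lambda|=O(s/(\varepsilon\bar d))$, and each such test has cost $O(W(l+9)2^{-l}/\bar d)$. These levels have total cost $O(W/\bar d)$, which proves the first claim.

From the entry, they are reached only if the level-$l^*$ test in the direction of $\mu$ is wrong. That has probability at most $2^{-l^*}\le6/\bar d$. They therefore contribute $O(W/\bar d^2)$ to the expected duration, which proves the second claim.

**(c)** If $d\le4$, a test at a level $l\ge2$ causes a move only if it is wrong. So level $1$ is reached with probability at least $0.9$. Since $\varepsilon\le1/8$, at least one of the thresholds $q\pm4\varepsilon$ lies in $[0,1]$, and a test is run there.

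Its threshold is within $8\varepsilon$ of $\mu$, and $m_1=140s/\varepsilon$. By (12), $m_1|\Lambda|\le1120$. Also $A^++A^-\le52s+8\varepsilon\le56s$. By Lemma 3(c), this test makes $\Omega(s/\varepsilon^2)$ tosses in expectation. By Lemma 1, they take $\Omega(W)$ samples in expectation. ∎
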